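# The Local Approach to Causal Inference with One Arbitrary Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local approach estimates the average response to a target network configuration by averaging over agents whose neighborhoods resemble it. Its original mean-squared error bound requires many independent networks. We prove a bound that contains it and also applies to a single network. Degrees, neighborhood growth and network formation are unrestricted, and covariances may decay with distance at any rate. The cost of dependence between nearby agents is a constant determined by the symmetries of the target, and it equals one when no symmetry moves the root. Under finite-range dependence, this constant is exact for finite targets, periodic lattices, regular trees with a constant treatment, and almost every randomized assignment on any unweighted target. We also give a lower bound for every network and find the minimax rate in one sparse Erdős–Rényi network.

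## 1 Introduction

Researchers who evaluate a policy on a social network rarely see that exact policy carried out. Auerbach, Guo and Tabord-Meehan (2021), henceforth AGT, describe a policy by the rooted network $g$ that it creates around an agent. They estimate the average response $h(g)$ from agents whose rooted networks are close to $g$. Their main result (their Theorem 4.1, building on Döring et al. 2018) assumes $C$ independent and identically distributed communities and averages over the $k\le C$ closest. It states that
$$E\big[(\hat h(g)-h(g))^2\big]\le \frac{\bar\sigma^2}{k}+E\big[\varphi_g(U_{(k,C)})^2\big],\tag{1}$$
where the second term bounds the squared bias of the $k$th closest community. With one network, $k=1$ and the bound never falls below $\bar\sigma^2$. AGT leave this case open.

Our main result is a bound that contains (1) and also covers one undirected network of any shape. Suppose that outcomes more than $s$ steps apart are uncorrelated. Once the $k$ nearest neighbors agree with $g$ out to a fixed radius, their average has variance at most $(\kappa_s+\eta)\bar\sigma^2/k$, with $\eta$ as small as desired. Neither the radius nor the constant $\kappa_s$ depends on the observed network. If no symmetry of $g$ moves its root, the variance is at most $\bar\sigma^2/k$, just as in (1). Dependence of unbounded range adds one term, which we show is needed.

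The usual way to handle one network is to sum bounds on covariances and restrict how quickly neighborhoods grow (see for instance Kojevnikov et al. 2021; Leung 2022). Applied here, this summation puts the size of a ball of radius $s$ in the place of $\kappa_s$. The difference can be exponential in $s$. For a fully treated tree of degree ten and $s=4$, it gives $8201$, while the exact constant is $101$. With randomly assigned treatments on the same tree, the exact constant is $1$.

The closest later work that we know of is Lu et al. (2026), who use rooted configurations in one network. Their finite-sample bounds use a fixed truncation radius, sub-Gaussian noise and the effective sample size $1/\sum_i w_i^2$ of the weights. Our result shows by how much that sample size must be discounted when errors are dependent. Kandiros et al. (2026) give a minimax theory for a different problem, in which the network is fixed and the researcher designs an experiment.

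A second limitation of (1) is that it comes with no lower bound, and AGT report no analytic description of its bias term for the standard random graph models. We give a lower bound for every network. For one sparse Erdős–Rényi network with geometrically decaying interference, we show that the minimax rate is an explicit power of $\log n$.

Several of our tools come from graph theory and analysis. The compactness step is familiar from the study of graphs determined by a large ball (de la Salle and Tessera 2019). The counting step is a form of mass transport (see Aldous and Lyons 2007). The constant $\kappa_s$ solves an extremal problem of Turán type (see Kolountzakis and Révész 2006). Our contribution is to show that this problem governs the error of the local approach in every network.

Section 2 reviews local configurations and defines their symmetries. Section 3 gives the model. Section 4 contains the upper and lower bounds. Section 5 treats the Erdős–Rényi model, and Section 6 lists open questions. All proofs are in the appendix.

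## 2 Local configurations

### 2.1 Informal description

Suppose that agents $i$ and $j$ are two steps apart and that both look like $g$ out to radius $100$. Then $j$ occupies some position $v$ in $i$'s copy of $g$. Out to radius $98$, the target looks the same from $v$ as from its root. So two very good matches can be close together only if $g$ has a symmetry that moves its root. Without such a symmetry, good matches keep away from each other, however the network was formed. With one, they are arranged locally like the images of the root.

### 2.2 Formal definition

**Rooted networks.** We follow AGT, who build on Benjamini and Schramm (2001), but take links to be undirected. A network has link weights $D_{ij}=D_{ji}\in\mathbb Z_+\cup\{\infty\}$, with $D_{ij}=0$ exactly when $i=j$, and treatments $T_i\in\mathbb R$. It is *unweighted* if all off-diagonal weights are $1$ or $\infty$. The path distance $\rho$ is the least total weight of a path. All balls are assumed finite.

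The observed network has a finite set of agents $\mathcal I$. We write $G_i$ for the component of $i$ rooted at $i$, and $G_i^r$ for the part induced by the agents within distance $r$ of $i$. The target $g$ is a connected network, finite or infinite, with root $o$ and closed balls $B(u,r)$.

An $\varepsilon$-isomorphism is a bijection that preserves the root and the weights and changes each treatment by at most $\varepsilon$. With $\zeta(r)=1/(1+r)$, the distance to the target is
$$d(G_i,g)=\min\big\{2,\ \inf\{\zeta(r)+\varepsilon: G_i^r\text{ and }g^r\text{ are }\varepsilon\text{-isomorphic}\}\big\}.$$
For $r\ge1$, agent $i$ is an *$r$-match* if $d(G_i,g)\le\zeta(r)$. Because $\zeta(r)<1/r$, there is then an $\varepsilon$-isomorphism $f_i:g^r\to G_i^r$ with $\varepsilon<1/r$. We fix one such map for each match. With binary treatments, $i$ is an $r$-match exactly when $G_i^r$ and $g^r$ are isomorphic.

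**Symmetries.** Let $\Gamma$ be the group of permutations of the agents of $g$ that preserve weights and treatments. They need not fix the root. The *orbit* is $O=\{\gamma o:\gamma\in\Gamma\}$. Join two points of $O$ when they are within distance $s$, and let $O_s$ be the component of $o$ in the resulting graph.

We call $g$ *amenable at range $s$* if, for every $\nu>0$, there is a finite nonempty $F\subseteq O$ with $O\cap B(u,s)\subseteq F$ for all but a fraction $\nu$ of the points $u\in F$. This holds when $O_s$ is finite, by taking $F=O_s$. It also holds for lattices with periodic treatments, by taking the orbit points in a large box.

## 3 Econometric model

### 3.1 Main specification

In AGT, outcomes are $Y_i=h(G_i,U_i)$ and the parameter of interest is the average structural function $h(g)=E[h(g,U_i)]$. We use only the first two conditional moments of the outcomes.

The agents are divided into $C\ge1$ communities. Let $\mathcal N$ denote the network, its treatments and this division, together with any randomness used to break ties. Its distribution is unrestricted.

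**Assumption 3.1.** There are $\bar\sigma^2>0$ and a nonincreasing $\theta:\mathbb Z_+\cup\{\infty\}\to[0,1]$ with $\theta(0)=1$ such that, for all agents $i$ and $j$:

(i) $E[Y_i\mid\mathcal N]=h(G_i)$.

(ii) $|\operatorname{cov}(Y_i,Y_j\mid\mathcal N)|\le\bar\sigma^2\theta(\rho(i,j))$.

(iii) $\operatorname{cov}(Y_i,Y_j\mid\mathcal N)=0$ if $i$ and $j$ are in different communities.

Part (i) is exogeneity. When $\theta\equiv1$, part (ii) is only a bound on variances. When $C=1$, part (iii) is empty.

**Assumption 3.2.** There is a nondecreasing $\phi:\mathbb R_+\to\mathbb R_+$, with $\phi(\ell)\to\phi(0)=0$ as $\ell\to0$, such that $|h(\tilde g)-h(g)|\le\phi(d(\tilde g,g))$ for all rooted networks $\tilde g$.

This is the smoothness condition of AGT.

### 3.2 Examples

**Example 3.1** (Local shocks). Suppose that, given $\mathcal N$, agents receive independent shocks and $Y_i$ depends only on the shocks within distance $m$ of $i$. If variances are bounded, part (ii) holds with $\theta(t)=1\{t\le2m\}$.

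**Example 3.2** (Social interactions). Let the vector of errors be $(I-\delta A^*)^{-1}e$. Here $0<\delta<1$, the matrix $A^*$ is the row-normalized adjacency matrix of an unweighted network, and $e$ has identity covariance. The $ij$th entry of $(A^*)^a((A^*)^b)'$ lies in $[0,1]$ and vanishes if $a+b<\rho(i,j)$. So the covariance at distance $t$ is at most $\sum_{u\ge t}(u+1)\delta^u$ on every network.

### 3.3 The design effect

Call a symmetric function $K:O\times O\to\mathbb R$ *admissible* if it is positive semidefinite and
$$K(\gamma u,\gamma v)=K(u,v),\qquad |K(u,v)|\le\theta(\rho(u,v))\qquad\text{for all }u,v\in O,\ \gamma\in\Gamma.\tag{2}$$
The *design effect* at range $s$ is
$$\kappa_s=\sup_{K\text{ admissible}}\ \sum_{v\in O\cap B(o,s)}K(o,v).$$
When $\theta(s+1)=0$, this is the largest long-run variance of a stationary random field on the orbit whose covariances are bounded by $\theta$. In general,
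$$1\le\kappa_s\le\sum_{v\in O\cap B(o,s)}\theta(\rho(o,v)).$$
For the knife, fork and spoon networks in AGT's empirical study and $s\ge2$, the values are $1+\theta(2)$, $1+2\theta(2)$ and $1+\theta(1)$. For very symmetric targets, $\kappa_s$ can be far below the sum on the right.

**Proposition 3.1.** *Let $g$ be the infinite unweighted regular tree of degree $\Delta\ge2$ with a constant treatment, and let $\theta(t)=1\{t\le2m\}$. Then $\kappa_{2m}=|B(o,m)|$.*

For $\Delta=2$ this is Fejér's inequality for nonnegative trigonometric polynomials. The Euclidean analogue is due to Siegel (1935). Related square-root savings on trees appear in Backhausz et al. (2015).

## 4 Applications to causal inference

### 4.1 Estimator

Let $w_i\ge0$ be weights that depend only on $\mathcal N$ and sum to one, and put
$$\hat h_w(g)=\sum_{i\in\mathcal I}w_iY_i.$$
The $k$-nearest-neighbor estimator $\hat h_k(g)$ gives weight $1/k$ to the $k$ agents with the smallest values of $d(G_i,g)$. They may all belong to one community. We write $d_{(k)}$ for the $k$th smallest value.

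### 4.2 Bound on estimation error

Write $i\sim j$ for an ordered pair of distinct agents in the same community.

**Theorem 4.1.** *Fix $g$, $\theta$, $s\in\mathbb Z_+$ and $\eta>0$. There is a radius $r_0$, depending on nothing else, with the following property. Under Assumptions 3.1 and 3.2, whenever all of the weight is on $r_0$-matches,*
$$E\big[(\hat h_w(g)-h(g))^2\mid\mathcal N\big]\le(\kappa_s+\eta)\,\bar\sigma^2\sum_iw_i^2+\theta(s+1)\,\bar\sigma^2\sum_{i\sim j}w_iw_j+\Big(\sum_iw_i\,\phi(d(G_i,g))\Big)^2.\tag{3}$$
*If $O_s$ is finite, one may take $\eta=0$. If $s=0$, the restriction to $r_0$-matches may be dropped as well.*

**Remark 4.1.** The bound (1) is the case $s=0$, $\theta\equiv1$. AGT's estimator gives total weight $1/k$ to each of $k$ communities, so the first two terms of (3) add to $\bar\sigma^2/k$. Let $\psi_g$ be the distribution function of the distance from $g$ to a community's closest agent, which they assume continuous. Let $\ell_k$ be the $k$th smallest such distance. They set $\varphi_g=\phi\circ\psi_g^\dagger$, where $\psi_g^\dagger$ is the upper generalized inverse. The last term of (3) is at most $\phi(\ell_k)^2\le\varphi_g(\psi_g(\ell_k))^2$, and $\psi_g(\ell_k)$ has the $\mathrm{Beta}(k,C-k+1)$ law of $U_{(k,C)}$. The proof of this case also applies to directed links, and when one conditions only on the rooted networks in each community, as they do.

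**Corollary 4.1.** *Under Assumptions 3.1 and 3.2, with $s$, $\eta$ and $r_0$ as in Theorem 4.1,*
$$E\big[(\hat h_k(g)-h(g))^2\big]\le\frac{(\kappa_s+\eta)\bar\sigma^2}{k}+\theta(s+1)\bar\sigma^2+E\big[\phi(d_{(k)})^2\big]+\bar\sigma^2P\big(d_{(k)}>\zeta(r_0)\big).$$
*If $\theta(t)\to0$ as $t\to\infty$, the left side tends to zero along any sequence of networks with $k\to\infty$ and $d_{(k)}\to0$ in probability.*

For a policy effect $h(g')-h(g)$, the root mean-squared error is at most the sum of those at $g$ and $g'$.

For a general target, $r_0$ comes from a compactness argument. For randomized treatments it is explicit. Call $v\ne o$ a *twin* of the root if $\rho(v,x)=\rho(o,x)$ for all but finitely many agents $x$ of $g$.

**Proposition 4.1.** *Fix the links of an unweighted target and draw its treatments independently from $\mathrm{Bernoulli}(\pi)$, where $0<\pi<1$. Let $\bar\pi=\max(\pi,1-\pi)$.*

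*(i) Almost surely, $O_s$ is finite for every $s$.*

*(ii) Suppose that $r\ge s\ge1$ and that the root has no twin within distance $s$. With probability at least $1-|B(o,s)|\,\bar\pi^{\,r-s+1}$, distinct $r$-matches are more than $s$ apart in every network with binary treatments. On this event, (3) holds for such networks with $r_0=r$ and with $1$ in place of $\kappa_s+\eta$.*

This is a quantitative version of a symmetry-breaking argument of Lehner (2013).

### 4.3 Optimality

We first show that the constant $\kappa_s$ cannot be lowered.

**Theorem 4.2.** *Let $\theta(s+1)=0$. Suppose that $g$ is amenable at range $s$, or is an unweighted regular tree with a constant treatment. For every $r\ge1$ and $\eta\in(0,1)$, there are a network, a set $S$ of $k$ $r$-matches, and centered Gaussian errors $U_i$ such that:*

*(i) The model $Y_i=\mu+U_i$ satisfies Assumptions 3.1 and 3.2 for every $\mu\in\mathbb R$.*

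*(ii) Every estimator $\tilde h$ computed from $\{Y_i\}_{i\in S}$ has $\sup_\mu E[(\tilde h-\mu)^2]\ge(\kappa_s-\eta)\bar\sigma^2/k$.*

*The number $k$ can be taken arbitrarily large.*

By Proposition 4.1(i), this covers almost every randomized assignment on every unweighted target. For a regular tree with $\theta(t)=1\{t\le1\}$, Theorems 4.1 and 4.2 correspond to the semidefinite bounds of Banks et al. (2019) for coloring regular graphs.

The next result explains the second term of (3) and the radius $r_0$.

**Proposition 4.2.** *Let the target and the observed network be unweighted. Let $\Delta$ be the largest degree in $g$ of an agent in $B(o,r-1)$. Under Assumption 3.1, the average outcome of any $k$ $r$-matches has conditional variance at most*
$$\bar\sigma^2\big\{(1+\Delta)^{2r-1}/k+\theta(2r)\big\}.$$
*If $g$ has an agent at distance $r$ from the root, then for every $k$ there are a network, $k$ $r$-matches and errors satisfying Assumption 3.1 for which this variance equals $\bar\sigma^2\{(1-\theta(2r))/k+\theta(2r)\}$.*

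So the worst-case variance tends to exactly $\theta(2r)\bar\sigma^2$ as $k\to\infty$. Additional matches cannot make up for a small radius.

**Remark 4.2.** Take an infinite unweighted target with bounded degrees, no twins and Bernoulli treatments. Apply Proposition 4.1(ii) with $s=\lfloor cr\rfloor$ for a small $c>0$. By the Borel–Cantelli lemma, almost surely its conclusion holds for all large $r$. The average of $k$ $r$-matches then has variance at most $\bar\sigma^2\{1/k+\theta(\lfloor cr\rfloor)\}$. If $\theta(t)=(1+t)^{-a}$ for any $a>0$, Proposition 4.2 shows that the worst case over networks with binary treatments has exact order $1/k+r^{-a}$.

Finally, we compare $\hat h_k(g)$ with all estimators on a given network. Let
$$\mathcal R=\min_{1\le k\le|\mathcal I|}\big\{\bar\sigma^2/k+\phi(d_{(k)})^2\big\}.$$

**Theorem 4.3.** *Fix any network. Every estimator of $h(g)$ has mean-squared error at least $\mathcal R/7$ in some model that satisfies Assumptions 3.1 and 3.2 and has independent Gaussian errors. If $\theta(s+1)=0$ and $\mathcal R\le\phi(\zeta(r_0))^2$, then $\hat h_k(g)$ with the minimizing $k$ has mean-squared error at most $(\kappa_s+\eta)\mathcal R$ in every model satisfying those assumptions.*

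The lower bound uses the standard two-point method (see Tsybakov 2009, and Kpotufe 2011 for independent data in metric spaces). The new point is that it is attained under dependence, up to a factor that is the same for all networks.

## 5 Illustration: one Erdős–Rényi network

Link each pair of $n$ agents independently with probability $\lambda/n$, where $\lambda>1$. Assign independent $\mathrm{Bernoulli}(\pi)$ treatments, where $0<\pi<1$. The local limit of this network is the Galton–Watson tree $\mathbb T$ with $\mathrm{Poisson}(\lambda)$ offspring and independent treatments, so we take $g$ to be a realization of $\mathbb T$.

Let $\phi(\ell)=M\delta^{(1-\ell)/\ell}$, with $M>0$ and $0<\delta<1$, so that $\phi(\zeta(r))=M\delta^r$. This is the form that AGT derive for the linear-in-means model. Put
$$\beta=\frac{2\log(1/\delta)}{\log\lambda}.$$

**Theorem 5.1.** *Suppose that $\theta(t)=O(t^{-\beta})$. For almost every infinite realization $g$ of $\mathbb T$, there are constants $c_1,c_2>0$ such that the following hold for all large $n$.*

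*(i) With $k=\lceil n^{3/4}\rceil$, the mean-squared error of $\hat h_k(g)$ is at most $c_2(\log n)^{-\beta}$ in every model satisfying Assumptions 3.1 and 3.2.*

*(ii) Every estimator has mean-squared error at least $c_1(\log n)^{-\beta}$ in some such model.*

This choice of $k$ requires no knowledge of $\delta$, $\lambda$ or $\theta$. The lower bound holds even without noise, so a polynomial rate requires more structure than Assumption 3.2.

The proof shows that the probability of matching a fixed typical tree to depth $r$ is doubly exponentially small in $r$. Ding et al. (2022) study the much larger probability obtained when both trees are random.

## 6 Conclusion

The local approach works with one network of any shape, provided that covariances vanish with distance and that good matches become plentiful. The cost of nearby dependence is determined by the target.

Three questions remain. We have not determined whether $\kappa_s$ is exact for targets outside Theorem 4.2. Our argument for $s\ge1$ uses undirected links. We also maintain exogeneity of the network throughout.

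## A Proof of claims

We begin with a fact about overlapping matches. Let $i$ be an $r$-match. Paths of length at most $r$ from a root stay inside its ball of radius $r$. So $f_i$ preserves distance from the root, and it maps $B(u,t)$ onto the ball of radius $t$ around $f_i(u)$ whenever $\rho(o,u)+t\le r$. This has the following consequence.

**Fact A.** *Let $i,j$ be $r$-matches with $\rho(i,j)\le L\le r$, and put $v=f_i^{-1}(j)$. Then $\rho(o,v)=\rho(i,j)$. For every $t\le r-L$, the map $f_i^{-1}\circ f_j$ is a bijection from $B(o,t)$ onto $B(v,t)$. It preserves weights and changes treatments by less than $2/r$.*

### A.1 Theorem 4.1 and Corollary 4.1

The first lemma says that nearby matches differ by a symmetry of the target.

**Lemma A.1.** *For every integer $L\ge1$ there is $r_0\ge2L$, depending only on $g$ and $L$, with the following property. If $i,j$ are $r_0$-matches in any network and $\rho(i,j)\le L$, then $f_j=f_i\circ\gamma$ on $B(o,L)$ for some $\gamma\in\Gamma$.*

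*Proof.* Suppose not. For each $r\ge2L$ we then have a map $\gamma_r=f_i^{-1}\circ f_j$ as in Fact A that agrees on $B(o,L)$ with no element of $\Gamma$.

For a fixed agent $x$ of $g$ and all large $r$, the point $\gamma_r(x)$ lies in the finite set $B(o,L+\rho(o,x))$. A diagonal argument gives a subsequence along which $\gamma_r(x)$ is eventually constant for every $x$. Call the limit $\gamma$.

The map $\gamma$ preserves weights. It preserves treatments because $2/r\to0$. It maps $B(o,t)$ bijectively onto $B(\gamma o,t)$ for every $t$, so it is a permutation because $g$ is connected. Hence $\gamma\in\Gamma$. But $\gamma$ agrees with $\gamma_r$ on the finite set $B(o,L)$ for large $r$ in the subsequence, a contradiction. ∎

The second lemma turns an arbitrary covariance matrix on the observed network into a stationary one on the orbit.

**Lemma A.2.** *Let $m\ge\max(s,1)$, $F=O\cap B(o,m)$ and $L=2m$. Take $r_0$ from Lemma A.1 and let $S$ be the set of $r_0$-matches in a network. Let $\Sigma$ be positive semidefinite with $|\Sigma_{ij}|\le\theta(\rho(i,j))$. Let $z\in\mathbb R^{\mathcal I}$ vanish off $S$, with $\sum_iz_i^2=1$.*

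*Then there is a symmetric $K:O\times O\to\mathbb R$ that satisfies (2), is positive semidefinite on $F$, and has*
$$\sum_{v\in O\cap B(o,s)}K(o,v)=\sum_{i,j:\,\rho(i,j)\le s}z_iz_j\Sigma_{ij}.\tag{4}$$

*Proof.* **Step 1: types of pairs.** For $u,v\in O$ with $\rho(u,v)\le L$, let the *type* $[u,v]$ be the $\Gamma$-orbit of the ordered pair $(u,v)$. For $\tau=[u,v]$, write $\bar\tau=[v,u]$ and $|\tau|=\rho(u,v)$. Let $n(\tau)$ be the number of $x\in O$ with $[o,x]=\tau$. It is positive and finite.

Let $i,j\in S$ with $\rho(i,j)\le L$, and take $\gamma$ from Lemma A.1. Then $f_i^{-1}(j)=\gamma o\in O$. Give the pair $(i,j)$ the type $\tau=[o,f_i^{-1}(j)]$, so that $|\tau|=\rho(i,j)$.

The reversed pair $(j,i)$ has type $\bar\tau$. Indeed, $x=f_j^{-1}(i)$ lies in $B(o,L)$ and $f_i(\gamma x)=i$, so $\gamma x=o$. Therefore $[o,x]=[\gamma o,\gamma x]=[f_i^{-1}(j),o]$.

**Step 2: the kernel.** Let $J(\tau)$ be the sum of $z_iz_j\Sigma_{ij}$ over the pairs in $S^2$ of type $\tau$. By Step 1, $J(\bar\tau)=J(\tau)$. Define
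$$K(u,v)=\frac{2J(\tau)}{n(\tau)+n(\bar\tau)},\qquad\tau=[u,v],$$
when $\rho(u,v)\le L$, and $K(u,v)=0$ otherwise. This function is symmetric and $\Gamma$-invariant.

Each agent is the first entry of at most $n(\tau)$ pairs of type $\tau$, and the second entry of at most $n(\bar\tau)$. Since $|z_iz_j|\le(z_i^2+z_j^2)/2$,
$$|J(\tau)|\le\theta(|\tau|)\,\frac{n(\tau)+n(\bar\tau)}2.$$
So (2) holds. The left side of (4) equals
$$\sum_{|\tau|\le s}\frac{2n(\tau)J(\tau)}{n(\tau)+n(\bar\tau)}.$$
Averaging this with the same sum reindexed by $\tau\mapsto\bar\tau$ gives $\sum_{|\tau|\le s}J(\tau)$, which is the right side of (4).

**Step 3: counting copies of $F$.** Call a map $\chi:F\to\mathcal I$ a *chart* if $\chi=f_j\circ\gamma|_F$ for some $j\in S$ and some $\gamma\in\Gamma$ with $o\in\gamma F$. This makes sense because $F$ has diameter at most $L$, so that $\gamma F\subseteq B(o,L)$. Charts are counted as maps, without multiplicity.

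Fix $u\in F$ and $i\in S$. We claim that the charts with $\chi(u)=i$ are exactly the maps $f_i\circ\gamma|_F$ with $\gamma u=o$. Every such map is a chart sending $u$ to $i$. Conversely, let $\chi=f_j\circ\gamma'|_F$ be a chart with $\chi(u)=i$. Then $\rho(i,j)=\rho(o,\gamma'u)\le L$. Lemma A.1 gives $\gamma''\in\Gamma$ with $f_j=f_i\circ\gamma''$ on $B(o,L)$. Hence $\chi=f_i\circ\gamma''\gamma'|_F$ and $\gamma''\gamma'u=o$, as claimed.

The number of these charts is therefore
$$c_u=\#\{\gamma|_F:\gamma\in\Gamma,\ \gamma u=o\},$$
which is positive, finite and independent of $i$.

Now let $v\in F$ and $\tau=[u,v]$. As $\gamma|_F$ runs over the $c_u$ restrictions, $\gamma v$ runs over the $n(\tau)$ points $x$ with $[o,x]=\tau$. The stabilizer of $o$ permutes the restrictions by composition and acts transitively on these points, so each point occurs equally often. Thus every pair in $S^2$ of type $\tau$ equals $(\chi(u),\chi(v))$ for exactly $c_u/n(\tau)$ charts, and no other pair in $S^2$ arises in this way.

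**Step 4: positivity.** For $u,v\in F$, put
$$Q(u,v)=\sum_{\chi}z_{\chi(u)}z_{\chi(v)}\Sigma_{\chi(u)\chi(v)},$$
where the sum is over all charts. Each summand is a positive semidefinite matrix on $F$, so $Q$ is one too. Applying Step 3 to $(u,v)$ and to $(v,u)$ gives
$$n(\tau)Q(u,v)=c_uJ(\tau),\qquad n(\bar\tau)Q(u,v)=c_vJ(\tau).$$
Adding these identities shows that
$$K(u,v)=\frac{2Q(u,v)}{c_u+c_v}=2\int_0^\infty e^{-c_ut}\,Q(u,v)\,e^{-c_vt}\,dt.$$
The integrand is positive semidefinite for each $t$, so $K$ is positive semidefinite on $F$. ∎

**Proof of Theorem 4.1.** Define $\kappa_s^{(m)}$ like $\kappa_s$, but require positive semidefiniteness only on $O\cap B(o,m)$. These numbers are nonincreasing in $m$ and at least $\kappa_s$.

They converge to $\kappa_s$. To see this, choose a kernel within $1/m$ of each supremum. The kernels are bounded by one, so a subsequence converges pointwise. The limit is admissible, and the objective is a finite sum. We can therefore fix $m\ge\max(s,1)$ with $\kappa_s^{(m)}\le\kappa_s+\eta$.

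If $O_s$ is finite, choose instead $m\ge\max(s,1)$ with $O_s\subseteq B(o,m)$. Take a kernel that is feasible for $\kappa_s^{(m)}$, and set it to zero between different components of the graph that defines $O_s$. The group $\Gamma$ permutes these components transitively, so every diagonal block is positive semidefinite. The new kernel is admissible and has the same objective. Hence $\kappa_s^{(m)}=\kappa_s$.

Take $r_0$ from Lemma A.2 and let $\Sigma_{ij}=\operatorname{cov}(Y_i,Y_j\mid\mathcal N)/\bar\sigma^2$. That lemma, with $z=w/\|w\|_2$, gives
$$\sum_{\rho(i,j)\le s}w_iw_j\Sigma_{ij}\le\kappa_s^{(m)}\sum_iw_i^2.$$
For $s=0$, the left side is at most $\sum_iw_i^2$ for any weights, and $\kappa_0=1$.

By Assumption 3.1(ii) and (iii), the remaining pairs contribute at most $\theta(s+1)\sum_{i\sim j}w_iw_j$ to $w'\Sigma w$. By Assumptions 3.1(i) and 3.2, the conditional bias is at most $\sum_iw_i\phi(d(G_i,g))$ in absolute value. Adding the variance and the squared bias gives (3). ∎

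**Proof of Corollary 4.1.** On the event $d_{(k)}\le\zeta(r_0)$, apply (3). On its complement, the conditional variance is at most $\bar\sigma^2$ and the squared bias is at most $\phi(d_{(k)})^2$. Taking expectations gives the bound.

Since $\phi(d_{(k)})\le\phi(2)$, the stated conditions make the limit superior of the bound at most $\theta(s+1)\bar\sigma^2$ for each fixed $s$. Now let $s\to\infty$. ∎

### A.2 Propositions 3.1, 4.1 and 4.2

**Proof of Proposition 3.1.** Let $q=\Delta-1$ and let $A$ be the adjacency operator of the tree. Its spectrum on $\ell^2$ is $[-2\sqrt q,2\sqrt q]$ (Kesten 1959). The matrices $A_t(u,v)=1\{\rho(u,v)=t\}$ satisfy
$$A_0=I,\quad A_1=A,\quad A_2=A^2-\Delta I,\quad A_{t+1}=AA_t-qA_{t-1}\ \ (t\ge2).\tag{5}$$

An admissible $K$ depends only on distance, so $K=p(A)$ for a polynomial $p$ of degree at most $2m$. Positive semidefiniteness gives $p\ge0$ on the spectrum. Applying $p(A)$ to the constant function gives $\sum_vK(o,v)=p(\Delta)$. Since $K(o,o)\le1$, the upper bound follows if
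$$p(\Delta)\le|B(o,m)|\;p(A)(o,o).$$

By adding $\nu x^{2m}$ and letting $\nu\downarrow0$, we may assume that $p$ has degree exactly $2m$. The theorem of Lukács (Szegő 1975, Theorem 1.21.1) then gives real polynomials $a,b$ with $\deg a\le m$ and $p(x)=a(x)^2+(4q-x^2)b(x)^2$. Because $\Delta^2\ge4q$,
$$p(\Delta)\le a(\Delta)^2=\Big(\sum_{v\in B(o,m)}a(A)(o,v)\Big)^2\le|B(o,m)|\;a(A)^2(o,o)\le|B(o,m)|\;p(A)(o,o).$$
The last two steps use the Cauchy–Schwarz inequality and the bound $a^2\le p$ on the spectrum.

The admissible kernel $K(u,v)=|B(u,m)\cap B(v,m)|/|B(o,m)|$ attains the value $|B(o,m)|$. ∎

**Proof of Proposition 4.1.** Suppose that $v\ne o$ is not a twin, and fix $R\ge0$. There is an agent $x$ at distance at least $R$ from both $o$ and $v$ with $\rho(o,x)\ne\rho(v,x)$. Say that $\rho(o,x)<\rho(v,x)$; the other case is symmetric. Let $o=x_0,x_1,\dots$ be a shortest path to $x$. The triangle inequality gives $\rho(v,x_t)>t$ for $t\le R$.

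If the balls of radius $R$ rooted at $o$ and $v$ are isomorphic, then
$$\sum_{y\in B(o,t)}T_y=\sum_{y\in B(v,t)}T_y,\qquad t=0,\dots,R.$$
Equation $t$ contains $T_{x_t}$ on the left only, and it contains no $T_{x_{t'}}$ with $t'>t$. Given all other treatments, the equations therefore determine $T_{x_0},\dots,T_{x_R}$. So they hold with probability at most $\bar\pi^{R+1}$.

For (ii), take $R=r-s$, apply a union bound over $v\in B(o,s)\setminus\{o\}$, and use Fact A. When distinct matches are more than $s$ apart, only diagonal terms remain in $\sum_{\rho(i,j)\le s}w_iw_j\Sigma_{ij}$, which gives the stated form of (3).

For (i), let $R\to\infty$. Almost surely, every point of $O\setminus\{o\}$ is a twin. So there is $t$ with $B(v,t)=B(o,t)$ for all $v\in O\cap B(o,s)$. By $\Gamma$-invariance, any two points of $O$ within distance $s$ have the same ball of radius $t$. Hence $O_s\subseteq B(o,t)$. ∎

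**Proof of Proposition 4.2.** Consider a shortest path of length at most $2r-1$ between two $r$-matches. Every agent on it is within distance $r-1$ of an endpoint, and so has degree at most $\Delta$. Each match therefore has at most $\sum_{t<2r}\Delta^t\le(1+\Delta)^{2r-1}$ matches within distance $2r-1$. All other covariances are at most $\theta(2r)\bar\sigma^2$. This proves the upper bound.

For the example, choose an agent at distance $r$ from $o$, take $k$ copies of $g^r$, and identify the copies of that agent. The $k$ roots are $r$-matches at mutual distance $2r$. Use one community and Gaussian errors with variance $\bar\sigma^2$, covariance $\theta(2r)\bar\sigma^2$ between distinct roots, and zero covariance otherwise. ∎

### A.3 Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** Take a nearly optimal admissible kernel, multiply it by $1-\nu$ for a small $\nu>0$, and raise its diagonal to one. This gives an admissible $K$ with unit diagonal such that $K-\nu I$ is positive semidefinite and
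$$\kappa':=\sum_vK(o,v)>\kappa_s-\eta>0.$$

If $Y\sim N(\mu\mathbf 1,\bar\sigma^2\Sigma)$ with $\Sigma$ positive definite, the generalized least squares estimator of $\mu$ is sufficient and minimax. Its risk is $\bar\sigma^2/(\mathbf 1'\Sigma^{-1}\mathbf 1)$. So it suffices to find $k$ $r$-matches and a correlation matrix $\Sigma$ for them, bounded by $\theta$, with $\mathbf 1'\Sigma^{-1}\mathbf 1\le k/(\kappa_s-\eta)$. We use one community and give all other agents independent $N(0,\bar\sigma^2)$ errors. Disjoint independent copies then make $k$ as large as desired.

*Amenable targets.* Choose $F\subseteq O$ of size $k$ with exceptional fraction at most $\nu'$. Let the network be a ball in $g$ that contains $B(u,\max(r,s))$ for all $u\in F$. The points of $F$ are $r$-matches, and distances of at most $s$ between them are unchanged.

Let $S=F$ and $\Sigma=K|_{F\times F}$. Then $\Sigma\mathbf 1=\kappa'\mathbf 1+e$, where $\|e\|_2\le|B(o,s)|\sqrt{\nu'k}$. Multiplying by $\mathbf 1'\Sigma^{-1}$ and using $\|\Sigma^{-1}\|\le1/\nu$ gives
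$$\kappa'\,\mathbf 1'\Sigma^{-1}\mathbf 1\le k\big(1+|B(o,s)|\sqrt{\nu'}/\nu\big).$$
A small enough $\nu'$ proves the claim.

*Regular trees.* Degrees below three give amenable targets, so let $\Delta\ge3$ and $q=\Delta-1$. As in the proof of Proposition 3.1, $K=p(A)$ with $\deg p\le s$, $p(\Delta)=\kappa'$ and $p\ge\nu$ on $[-2\sqrt q,2\sqrt q]$. Choose $\nu'>0$ such that $p(x)>0$ for $|x|\le2\sqrt q+\nu'$.

With probability tending to one, all eigenvalues of a uniformly random $\Delta$-regular graph, apart from the largest, have modulus at most $2\sqrt q+\nu'$ (Friedman 2008). Its girth exceeds any fixed number with probability bounded away from zero (Bollobás 1980). So there is a finite $\Delta$-regular graph with this spectral property and with girth greater than $2\max(r,s)+1$.

Give its $k$ agents the treatment of $g$, so that all of them are $r$-matches. Let $\tilde A$ be its adjacency matrix and put $\Sigma=p(\tilde A)$, which is positive definite. Applied to $\tilde A$, recursion (5) counts non-backtracking walks. By the girth condition, $\Sigma_{ij}$ is therefore the value of $K$ at distance $\rho(i,j)$. Finally, $\Sigma\mathbf 1=\kappa'\mathbf 1$, so $\mathbf 1'\Sigma^{-1}\mathbf 1=k/\kappa'$. ∎

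**Proof of Theorem 4.3.** Let $t=\sqrt{\mathcal R/2}$ and
$$h_\pm(\tilde g)=\pm\max\{t-\phi(d(\tilde g,g)),\,0\}.$$
Both functions satisfy Assumption 3.2, and $h_\pm(g)=\pm t$. Add independent $N(0,\bar\sigma^2)$ errors.

Let $N$ be the number of agents with $\phi(d(G_i,g))<t$. If $N\ge1$, then $2t^2=\mathcal R\le\bar\sigma^2/N+t^2$. So in every case $\sum_ih_+(G_i)^2\le Nt^2\le\bar\sigma^2$. The two outcome densities therefore satisfy $\int\min(p_+,p_-)\ge2\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

Any estimator satisfies $(\tilde h-t)^2+(\tilde h+t)^2\ge2t^2$. Its average risk over the two models is thus at least $2\Phi(-1)t^2>\mathcal R/7$.

For the upper bound, the minimizing $k$ has $\phi(d_{(k)})^2<\mathcal R\le\phi(\zeta(r_0))^2$. So all $k$ neighbors are $r_0$-matches. The claim follows from (3) and $\kappa_s\ge1$. ∎

### A.4 Theorem 5.1

For an agent $v$ of $g$, write $|v|$ for its depth, $\xi_v$ for its number of children, and $g_v$ for the subtree formed by $v$ and its descendants. Let $p_r(g)$ be the probability that $\mathbb T^r$ is isomorphic to $g^r$.

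**Lemma A.3.** *For almost every infinite $g$, there are $b_1,b_2>0$ such that, for all large $r$,*
$$|B(o,r)|\le b_2\lambda^r\qquad\text{and}\qquad b_1\lambda^r\le-\log p_r(g)\le b_2\lambda^r.$$

*Proof.* Let $Z_r$ be the size of generation $r$. Then $Z_r/\lambda^r\to W$ almost surely, and $0<W<\infty$ almost surely on survival (Kesten and Stigum 1966). This gives the first bound.

Let $f(\mathbb T)$ have finite variance. Given $Z_r$, the subtrees at depth $r$ are independent copies of $\mathbb T$. So $\lambda^{-r}\sum_{|v|=r}\{f(g_v)-Ef(\mathbb T)\}$ has second moment $\lambda^{-r}\operatorname{var}f(\mathbb T)$. This is summable in $r$, and hence
$$\lambda^{-r}\sum_{|v|=r}f(g_v)\to W\,Ef(\mathbb T)\quad\text{almost surely.}\tag{6}$$

Let $f_0(g_v)\ge0$ be minus the logarithm of the probability of $v$'s treatment and number of children. It has finite variance. Matching $g^r$ as an ordered tree implies isomorphism, so $-\log p_r(g)\le\sum_{|v|\le r}f_0(g_v)$. This is $O(\lambda^r)$ by (6). The same inequality shows that $\log p_m(\mathbb T)$ has finite variance for each fixed $m$.

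For the other direction, let $H_m=-E\log p_m(\mathbb T)$, the entropy of the isomorphism class of $\mathbb T^m$. Given that class, $Z_{m+1}$ is a sum of $Z_m$ independent Poisson variables. So $H_{m+1}-H_m$ is at least the survival probability times the entropy of $\mathrm{Poisson}(\lambda)$. Hence $H_m\to\infty$.

Suppose that $\mathbb T^{r+m}$ is isomorphic to $g^{r+m}$. Then some reordering of children at the agents of $g$ of depth less than $r$ makes the two ordered trees agree to depth $r$. It also makes their corresponding subtrees at depth $r$ isomorphic for $m$ further levels. A union bound over reorderings gives
$$p_{r+m}(g)\le\prod_{|v|<r}\xi_v!\ \prod_{|v|=r}p_m(g_v).$$
By (6),
$$\limsup_{r\to\infty}\lambda^{-r}\log p_{r+m}(g)\le W\Big(\frac{E\log(\xi_o!)}{\lambda-1}-H_m\Big).$$
For a large enough fixed $m$, this is negative on survival. ∎

**Proof of Theorem 5.1.** **Step 1: counting matches.** Fix $g$ as in Lemma A.3 and consider radii with $\lambda^r=O(\log n)$. Let $a=|B(o,r)|=O(\log n)$ and $a'=|B(o,r-1)|$. Let $\alpha$ be the number of automorphisms of $g^r$ that preserve the root and the treatments. Let $\varpi$ be the product of the probabilities of its treatments.

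There are $\prod_{|v|<r}\xi_v!/\alpha$ ordered trees isomorphic to $g^r$. Each has probability $\varpi\prod_{|v|<r}e^{-\lambda}\lambda^{\xi_v}/\xi_v!$. Hence $p_r(g)=\varpi\lambda^{a-1}e^{-\lambda a'}/\alpha$.

Summing over embeddings of $g^r$ in the observed network, a given agent is an $r$-match with probability
$$\frac{(n-1)!}{(n-a)!}\,\frac{\varpi}{\alpha}\Big(\frac\lambda n\Big)^{a-1}\Big(1-\frac\lambda n\Big)^{a'(n-a)+\binom a2-a+1}=p_r(g)\{1+O(a^2/n)\}.$$
Two given agents are $r$-matches with disjoint balls with probability at most
$$n^{2a-2}\Big(\frac\varpi\alpha\Big)^2\Big(\frac\lambda n\Big)^{2a-2}\Big(1-\frac\lambda n\Big)^{2a'(n-2a)}=p_r(g)^2\{1+O(a^2/n)\}.$$
Counting paths also gives, for every $t$,
$$E\,\#\{(i,j):\rho(i,j)\le t\}\le n\sum_{u\le t}\lambda^u=O(n\lambda^t).\tag{7}$$
Balls of radius $r$ overlap only if their centers are within distance $2r$. So the number $N_r$ of $r$-matches satisfies
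$$EN_r=np_r(g)\{1+o(1)\},\qquad\operatorname{var}N_r=O(n\log^2n).$$

Let $r_-$ be the largest radius with $b_2\lambda^r\le\frac18\log n$, and let $r_+$ be the smallest with $b_1\lambda^r\ge2\log n$. Both equal $\log_\lambda\log n+O(1)$, so $\delta^{2r_-}$ and $\delta^{2r_+}$ both have order $(\log n)^{-\beta}$. Lemma A.3 gives $np_{r_-}(g)\ge n^{7/8}$ and $np_{r_+}(g)\le1/n$. By the inequalities of Chebyshev and Markov,
$$P\big(N_{r_-}<\lceil n^{3/4}\rceil\big)=O(n^{-1/2}),\qquad P(N_{r_+}\ge1)=O(1/n).$$

**Step 2: the upper bound.** The expected squared conditional bias is at most
$$M^2\delta^{2r_-}+\phi(2)^2P(N_{r_-}<k).$$
Let $t=\lfloor\frac14\log_\lambda n\rfloor$. By Assumption 3.1(ii) and (7), the expected conditional variance is at most
$$\bar\sigma^2\{\theta(t)+O(n\lambda^t/k^2)\}=\bar\sigma^2\{\theta(t)+O(n^{-1/4})\}.$$
Both expressions are $O((\log n)^{-\beta})$, which proves (i).

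**Step 3: the lower bound.** Let
$$h_\pm(\tilde g)=\pm M\delta^{r_+}\,1\{d(\tilde g,g)\le\zeta(r_+)\},\qquad Y_i=h_\pm(G_i).$$
Both models satisfy Assumptions 3.1 and 3.2. On the event $N_{r_+}=0$ they generate identical data, while their values at $g$ are $\pm M\delta^{r_+}$. Every estimator therefore has average risk at least $M^2\delta^{2r_+}P(N_{r_+}=0)$ over the two models, which proves (ii). ∎
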